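# Optimal error bounds for a box-based multi-category classifier

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nearest-box classifier consists of $B$ labelled boxes in $[0,1]^n$, and gives each point the label of the box closest to it in the Manhattan metric. Anthony and Ratsaby bounded its generalization error in terms of the margin $\gamma$ achieved on a sample of size $m$. We determine the best possible bound of this kind, up to an absolute constant factor. At fixed confidence, it is
$$\frac{nB}{m}\ln\left(1+\min\left\{\frac{n^2}{\gamma^2},\ \frac{n}{\gamma^2}\ln\Big(e+\frac{\gamma^2m}{n^2}\Big),\ m\right\}\right),$$
whatever the number of categories. The upper bound holds for all values of the parameters and extends to samples with margin errors. The matching lower bound (truncated at $1$) holds at every sample size, provided that $n\ge20$, that $\gamma/n$ is below an absolute constant, and that $2\le B\le(n/\gamma)^{n/20}$.

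*Keywords:* Multi-category classification, boxes, margins, generalization error, lower bounds.

## 1. Nearest-box classifiers

Unions of boxes give classifiers that are easy to interpret, and a proximity rule extends them to the points that no box covers. Anthony and Ratsaby [3] analysed these classifiers for $C$ categories and the Manhattan metric. Their main theorem states that, with probability at least $1-\delta$, every classifier with $B$ boxes that achieves margin $\gamma$ on $m$ random examples has error less than
$$\frac2m\left(2nB\log_2\frac{12n}{\gamma}+2B\log_2C+\log_2\frac{4n}{\delta\gamma}\right).\tag{1}$$
Their later papers treat a two-category version [4] and prototypes in general distance spaces [5].

In (1), each box costs about $n\ln(n/\gamma)+\ln C$. Two other established methods can do better in some ranges. The first ignores the margin and counts sign patterns [15], at a cost of $n\ln m$ per box. It has recently been applied to Manhattan balls [8] and to Euclidean prototypes [2]. The second uses the fact that the distance to a box becomes an affine function when the cube is suitably embedded in Hilbert space. Estimates for aggregations of affine functions [7] then lead to a cost of $(n/\gamma)^2$ times logarithmic factors. For a single halfspace, the sharp dimension-free cost is known [16, 18]; in the present scaling it is $(n/\gamma)^2\ln(e+\gamma^2m/n^2)$.

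Here we find the true cost. Up to a constant, it never exceeds any of these three expressions, and it can be smaller than all three by an unbounded factor. Its form resembles the number of bits needed to record approximate Euclidean inner products, which was determined by Alon and Klartag [1]. Most of our work concerns the lower bound. For this, counting approximations does not suffice: we must construct classifiers that achieve the margin on the sample and still have large error.

We write $[C]=\{1,\ldots,C\}$ and $d(x,y)=\sum_i|x_i-y_i|$. For $u\le v$ in $[0,1]^n$, the box $\mathbf I(u,v)$ is $\prod_i[u_i,v_i]$. Its distance from $x$ is
$$d(x,\mathbf I(u,v))=\sum_{i=1}^n\big((u_i-x_i)_++(x_i-v_i)_+\big).\tag{2}$$
A member $h$ of $H_B$ is specified by a list of $B$ boxes with labels in $[C]$, where boxes with different labels are disjoint. Let $S_k$ be the union of the boxes labelled $k$. Then $h$ assigns to $x$ a category $k$ minimizing $d(x,S_k)$. We allow repeated boxes and unused labels, and put $d(x,\emptyset)=\infty$.

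The letters $K$ and $c$ denote positive absolute constants, whose values may change between occurrences. We make the customary measurability assumptions.

## 2. Generalization error bounds of optimal order

We begin with classifiers that achieve a margin on every sample point, and then allow exceptions. The upper bounds are proved in Section 2.3 and the lower bound in Sections 2.4 and 2.5.

### 2.1. Classifiers achieving a margin on the whole sample

We use the framework of [3]. Let $P$ be a probability measure on $Z=[0,1]^n\times[C]$, and let the sample $\mathbf z$ have distribution $P^m$.

**Definition 2.1.** *A classifier $h$ achieves margin $\gamma$ on $(x,y)$ if $d(x,S_l)>d(x,S_y)+\gamma$ whenever $l\ne y$. The margin error $E^\gamma_{\mathbf z}(h)$ is the proportion of the examples in $\mathbf z$ for which this fails. If that proportion is zero, $h$ achieves margin $\gamma$ on $\mathbf z$. The error of $h$ is*
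$$\mathrm{er}_P(h)=P\Big(\big\{(x,y):d(x,S_y)\ge\min_{l\ne y}d(x,S_l)\big\}\Big).$$

For $\gamma\in(0,n]$, put
$$a=\frac n{\gamma^2},\qquad L=\ln\Big(e+\frac{\gamma^2m}{n^2}\Big),\qquad R=\min\{an,\,aL,\,m\},\qquad\Phi=n\ln(1+R),$$
and
$$\epsilon=\epsilon(m,\gamma,\delta,B)=\frac{B\Phi+\ln(2/\delta)}m.$$
The next two theorems together form our main result.

**Theorem 2.2.** *There is an absolute constant $K$ such that, for every $P$ and every $\delta\in(0,1)$, the following holds with $P^m$-probability at least $1-\delta$. For all $B$ and all $\gamma\in(0,n]$, every $h\in H_B$ that achieves margin $\gamma$ on $\mathbf z$ satisfies*
$$\mathrm{er}_P(h)\le K\,\epsilon(m,\gamma,\delta,B).$$

**Theorem 2.3.** *There is an absolute constant $c>0$ with the following property. Let $n\ge20$, $C\ge2$, $0<\gamma\le cn$, $2\le B\le(n/\gamma)^{n/20}$, $m\ge1$ and $\delta\in(0,1/2]$. Then there is a probability measure $P$ on $Z$ such that, with $P^m$-probability greater than $\delta$, some $h\in H_B$ achieves margin $\gamma$ on $\mathbf z$ and has*
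$$\mathrm{er}_P(h)\ge c\min\{1,\epsilon(m,\gamma,\delta,B)\}.$$

Thus the term involving $C$ in (1) is unnecessary. Three cases illustrate the remaining differences.

- If $\gamma/n$ is fixed, then $\Phi=O(\ln(e+m))$, uniformly in $n$.
- If $\gamma=\sqrt n$ and $m=n^2$, then $\Phi$ has order $n\ln\ln n$. Each of the three costs described in Section 1 has order at least $n\ln n$.
- If $n\ge2$, $\gamma\le n^{1/3}$ and $m\ge n/\gamma$, then $\Phi$ has order $n\ln(n/\gamma)$. Under the hypotheses of Theorem 2.3, the first term of (1) is then of the correct order.

Some restriction on $B$ is needed in Theorem 2.3. The functions $d(\cdot,S_k)$ are 1-Lipschitz, so their covering numbers are bounded independently of $B$, and the optimal bound cannot grow linearly in $B$ indefinitely.

### 2.2. Allowing margin errors on the sample

Theorem 2.2 is the case $E^\gamma_{\mathbf z}(h)=0$ of the following result. Up to constants, this also strengthens Theorem 2.7 of [3].

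**Theorem 2.4.** *For every $P$ and every $\delta\in(0,1)$, the following holds with $P^m$-probability at least $1-\delta$. For all $B$, all $\gamma\in(0,n]$ and all $h\in H_B$,*
$$\mathrm{er}_P(h)\le E^\gamma_{\mathbf z}(h)+K\Big(\sqrt{E^\gamma_{\mathbf z}(h)\,\epsilon}+\epsilon\Big).$$

### 2.3. Proof of Theorems 2.2 and 2.4

The proof of (1) rounds the boxes to a fixed grid. We instead round both the boxes and the data to one random grid, which makes the rounding errors cancel on average. Sampling thresholds to estimate Manhattan distances is familiar from similarity search [14]. Randomized approximation in margin bounds goes back to [23]; see also [1, 16].

Fix a positive integer $q$. Choose $\mathbf t=(t_1,\ldots,t_q)$ with independent entries, where $t_j$ is uniform on $[(j-1)n/q,\,jn/q)$. The *type* of a point $x$ is the vector $\kappa(x)$ given by
$$\kappa_i(x)=|\{j:i-1\le t_j<i-1+x_i\}|.$$
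For $I=\mathbf I(u,v)$, define
$$d_{\mathbf t}(x,I)=\frac nq\sum_{i=1}^n\Big(\big(\kappa_i(u)-\kappa_i(x)\big)_++\big(\kappa_i(x)-\kappa_i(v)\big)_+\Big).$$
Put $N_q=(1+q/n)^n$, so that $N_q\ge q+1\ge2$, and let
$$\eta=\eta(q,\gamma)=\begin{cases}0&\text{if }q\ge8n^2/\gamma,\\2\exp\big(-\gamma^2q/(8n^2)\big)&\text{otherwise.}\end{cases}$$

**Lemma 2.5.** *For each $\mathbf t$ there are at most $N_q$ types. For each $x$ and $I$, the probability that $|d_{\mathbf t}(x,I)-d(x,I)|>\gamma/4$ is at most $\eta$.*

**Proof:** If $q_i$ of the $t_j$ lie in $[i-1,i)$, there are at most $\prod_i(1+q_i)\le N_q$ types.

Let $U$ be the set of numbers $i-1+\alpha$ such that $x_i\le\alpha<u_i$ or $v_i\le\alpha<x_i$. It is a union of at most $n$ intervals, and by (2) its length is $d(x,I)$. Moreover,
$$d_{\mathbf t}(x,I)=\frac nq\,|\{j:t_j\in U\}|.$$
This is a sum of $q$ independent variables in $[0,n/q]$, and its mean is $d(x,I)$. Hoeffding's inequality gives the exponential estimate. At most $2n$ of these variables are non-constant, so the deviation never exceeds $2n^2/q$. This covers the case $\eta=0$. □

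For $s>0$ and $t\ge0$, let $\psi(s,t)=(s-t)_+^2/s$, and let $\psi(0,t)=0$. This function is jointly convex, because it equals $\sup_{\lambda\ge0}(2\lambda(s-t)-\lambda^2s)$. Solving a quadratic inequality shows that
$$\psi(s,t)\le w\quad\Longrightarrow\quad s\le t+\sqrt{wt}+w.\tag{3}$$

We first treat fixed $B$ and $q$. The averaging step below is of PAC-Bayesian type [21].

**Proposition 2.6.** *Fix $B$, $q$ and $\delta$, and let $w=\frac8m(6B\ln N_q+\ln(2/\delta))$. With probability at least $1-\delta$, for all $\gamma\in(0,n]$ and $h\in H_B$,*
$$\mathrm{er}_P(h)\le E^\gamma_{\mathbf z}(h)+2B\eta+\sqrt{w\big(E^\gamma_{\mathbf z}(h)+B\eta\big)}+w.$$

**Proof:** Given $h$, $\gamma$ and $\mathbf t$, say that a box of $h$ is *near* $x$ if its $d_{\mathbf t}$-distance from $x$ exceeds the least such distance by at most $\gamma/2$. If all boxes near $x$ have the same label, let $g(x)$ be that label. Otherwise let $g(x)=*$.

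Suppose that all $B$ distances from $x$ are estimated to within $\gamma/4$. Then every box that is closest to $x$ under $d$ is near $x$. Also, the true distance of every near box exceeds the least true distance by at most $\gamma$. So $g(x)\ne y$ if $h$ errs on $(x,y)$, while $g(x)=y$ if $h$ achieves margin $\gamma$ on $(x,y)$.

To eliminate $C$, choose independent uniform signs $\sigma(1),\ldots,\sigma(C)$, put $\sigma(*)=0$, and define
$$f(x,y)=1-\sigma(y)\sigma(g(x))\in\{0,1,2\}.$$
Then $\mathbb E_\sigma f(x,y)$ is the indicator of $g(x)\ne y$. Write $Pf$ and $P_{\mathbf z}f$ for the true and sample means of $f$. Lemma 2.5 gives
$$\mathbb E_{\mathbf t,\sigma}Pf\ge\mathrm{er}_P(h)-B\eta,\qquad\mathbb E_{\mathbf t,\sigma}P_{\mathbf z}f\le E^\gamma_{\mathbf z}(h)+B\eta.\tag{4}$$

For fixed $\mathbf t$ and $\sigma$, let $\mathcal F_{\mathbf t,\sigma}$ be the set of functions $f$ obtained as $h$ and $\gamma$ vary. We bound its size. Since $g(x)$ depends only on the type of $x$, at most $N_q$ labels occur as values of $g$. Number these labels consecutively from $1$. Give a box the *mark* $\sigma(k)i$ if its label $k$ has number $i$, and the mark $0$ if its label has no number. Then $\sigma(g(x))$ is the sign of the common mark of the boxes near $x$ if their marks agree, and is $0$ otherwise.

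It follows that $f$ is determined by the types of the $2B$ defining corners, the $B$ marks, and the integer $\lfloor\gamma q/(2n)\rfloor$. Hence
$$|\mathcal F_{\mathbf t,\sigma}|\le N_q^{2B}(2N_q+1)^B(q+1)\le N_q^{6B}.$$

A fixed function $f$ with values in $[0,2]$ has $Pf^2\le2Pf$. The Chernoff method, with the inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$, gives
$$P^m\big(\psi(Pf,P_{\mathbf z}f)\ge u\big)\le e^{-mu/4}.$$
Thus $\mathbb E_{\mathbf z}\exp(m\psi(Pf,P_{\mathbf z}f)/8)\le2$. By Markov's inequality, with probability at least $1-\delta$,
$$\mathbb E_{\mathbf t,\sigma}\sum_{f\in\mathcal F_{\mathbf t,\sigma}}\exp\big(m\psi(Pf,P_{\mathbf z}f)/8\big)\le\frac{2N_q^{6B}}\delta.$$
On this event, Jensen's inequality shows that $\psi(\mathbb E_{\mathbf t,\sigma}Pf,\mathbb E_{\mathbf t,\sigma}P_{\mathbf z}f)\le w$ for every $h$ and $\gamma$. Now apply (3) and (4). □

For very small margins we use the standard counting argument, as in [2, 8, 15].

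**Proposition 2.7.** *Fix $B\le m$ and $\delta$. With probability at least $1-\delta$, every $h\in H_B$ satisfies*
$$\psi\big(\mathrm{er}_P(h),E^0_{\mathbf z}(h)\big)\le\frac Km\big(nB\ln(1+m)+\ln(2/\delta)\big).$$

**Proof:** Let $\Pi$ be the greatest number of error patterns produced by $H_B$ on $2m$ examples. Vapnik's relative deviation inequality (see [6]) states that the left-hand side exceeds $w$ for some $h$ with probability at most $4\Pi e^{-mw/4}$.

The coordinates of the examples divide the space of $2nB$ box parameters into at most $(2m+1)^{2nB}$ cells, on each of which all the distances (2) are affine. Within a cell, comparing pairs of boxes at each example involves at most $mB^2$ affine functions. These have at most $(2mB^2+1)^{2nB}$ sign patterns, zeros included. Labels absent from the examples need not be distinguished, so there are at most $(2m+1)^B$ labellings to consider. Since $B\le m$, we obtain $\ln\Pi\le KnB\ln(1+m)$. □

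Now apply Proposition 2.6 to every $B$ and $q$, with $\delta/(2^{B+1}q(q+1))$ in place of $\delta$. Apply Proposition 2.7 to every $B\le m$, with $\delta/2^{B+1}$ in place of $\delta$. All the conclusions hold together with probability at least $1-\delta$, and in Proposition 2.6 we have
$$w\le\frac Km\big(B\ln N_q+\ln(2/\delta)\big).$$
Given $B$ and $\gamma$, there are three cases.

If $R=m$, use Proposition 2.7, the implication (3), and the inequality $E^0_{\mathbf z}\le E^\gamma_{\mathbf z}$. (When $B>m$, we have $\epsilon\ge\ln2$ and the claim is trivial.)

If $R=an=n^2/\gamma^2$, take $q=\lceil8n^2/\gamma\rceil$. Then $\eta=0$ and $q/n\le9n/\gamma\le9R$, so $\ln N_q\le9\Phi$.

If $R=aL$, take $q=\lceil8an(L+\ln(1+a))\rceil$. Since $an\ge1$ and $a\le R$, we have $1+q/n\le1+9R+9R^2\le(1+R)^9$. So again $\ln N_q\le9\Phi$. Also,
$$\eta\le\frac{2e^{-L}}{1+a}\le\frac{2n}m\cdot\frac a{1+a}\le\frac{2n\ln(1+a)}m\le\frac{2\Phi}m.$$

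In each of the last two cases $w+B\eta\le K\epsilon$, and Proposition 2.6 gives the required bound. Theorems 2.4 and 2.2 follow.

### 2.4. Sets shattered with a margin

The lower bound rests on finding sets in which each box can control about $\Phi$ points. All the boxes we use will be single points, which we call *centres*.

**Definition 2.8.** *A finite set $\Omega\subseteq[0,1]^\nu$ is $(b,\gamma)$-shattered if there is a function $\rho:\Omega\to\mathbb R$ such that, for every $T\subseteq\Omega$, some set $Y\subseteq[0,1]^\nu$ of at most $b$ centres satisfies*
$$|d(x,Y)-\rho(x)|\le\gamma\quad(x\in T),\qquad d(x,Y)\ge\rho(x)+3\gamma\quad(x\in\Omega\setminus T).$$

If an indexed family of points has this property, its members are necessarily distinct. We may decrease $\gamma$ by scaling, increase $\nu$ by appending zeros, or multiply both by an integer by repeating every coordinate.

We start with a form of the dyadic rectangle construction of Pach and Tardos [22], which was applied to VC-dimension in [10]. Throughout this section, $k$ is a positive integer, $Q=2^k$ and $J=kQ/2$.

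**Lemma 2.9.** *There are rectangles $F_1,\ldots,F_J\subseteq[Q]^2$, each a product of two intervals, with the following property. For every $T\subseteq[J]$ there is a permutation $\pi$ of $[Q]$ whose graph has exactly one point in $F_j$ if $j\in T$, and none otherwise.*

**Proof:** Identify $[J]$ with $[k]\times\{0,1\}^{k-1}$. Given $T$, transform a string $v\in\{0,1\}^k$ in $k$ stages. At stage $i$, let $z$ be the current string with position $i$ deleted. Keep bit $i$ if $(i,z)\in T$, and flip it otherwise. Each stage is a bijection, so the final string $\pi(v)$ defines a permutation.

Let $F_{(i,z)}$ consist of the pairs $(v,u)$ such that $v$ ends with $(0,z_i,\ldots,z_{k-1})$ and $u$ begins with $(z_1,\ldots,z_{i-1},0)$. Then $(v,\pi(v))\in F_{(i,z)}$ precisely when the current string is $(z_1,\ldots,z_{i-1},0,z_i,\ldots,z_{k-1})$ both before and after stage $i$. Exactly one input reaches this string before stage $i$, and it is left unchanged if and only if $(i,z)\in T$.

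Finally, order the outputs lexicographically, and the inputs lexicographically from the last bit. Each $F_{(i,z)}$ is then a product of intervals. □

This already deals with small margins.

**Lemma 2.10.** *If $\nu\ge4$ and $\gamma\le1/(2Q)$, then $[0,1]^\nu$ contains a $(Q,\gamma)$-shattered set of size $\lfloor\nu/4\rfloor J$.*

**Proof:** Represent a rectangle $[v_1,v_2]\times[u_1,u_2]$ by $(v_1,v_2,u_1,u_2)/Q$, and a grid point $(v,u)$ by $(v,v,u,u)/Q$. The distance between these vectors is $(v_2-v_1+u_2-u_1)/Q$ if the point lies in the rectangle. Otherwise it is larger by at least $2/Q$.

Use $\lfloor\nu/4\rfloor$ blocks of four coordinates. The point indexed by $(i,j)$ represents $F_j$ in block $i$, and the whole of $[Q]^2$ in every other block. Given $T$, let $\pi_i$ be the permutation associated with $\{j:(i,j)\in T\}$. For each $v\in[Q]$, take the centre that represents $(v,\pi_i(v))$ in block $i$, for all $i$. Definition 2.8 holds, with $\rho$ the sum over the blocks of the quantities $(v_2-v_1+u_2-u_1)/Q$. □

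Larger margins require three further lemmas. The first stores $J$ signs in only $2Q$ coordinates, so that any one of them can be read from a single distance.

**Lemma 2.11.** *There are points $p(\omega)$ and $z(j,\xi)$ in $[0,1]^{2Q}$, and numbers $\rho(j,\xi)$, such that*
$$d\big(z(j,\xi),p(\omega)\big)=\rho(j,\xi)-\frac{\xi\,\omega_j}{2Q}$$
*for all $\omega\in\{\pm1\}^J$, $j\in[J]$ and $\xi\in\{\pm1\}$.*

**Proof:** Let $\pi$ be the permutation associated with $\{j:\omega_j=1\}$. Put $\bar\pi=(\pi(v)/(2Q))_{v\in[Q]}$ and $p(\omega)=(\bar\pi,\bar\pi)$.

For $V\subseteq[Q]$ and $\alpha\in\{0,\ldots,Q\}$, let $y(V,\alpha)$ have coordinates $\alpha/(2Q)$ on $V$ and $(\alpha+1)/(2Q)$ on its complement $V^c$. Let $M(V,\alpha)=|\{v\in V:\pi(v)\le\alpha\}|$. Because $\pi$ is a permutation,
$$2Q\,d\big(y(V,\alpha),\bar\pi\big)=\sum_{u=1}^Q|\alpha+1-u|+|V|-2M(V,\alpha).$$
Only the last term depends on $\omega$. Also, $M(V^c,\alpha)=\alpha-M(V,\alpha)$.

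If $F_j=V\times\{\alpha+1,\ldots,\alpha'\}$, then $M(V,\alpha')-M(V,\alpha)=(1+\omega_j)/2$. We may therefore take
$$z(j,1)=\big(y(V,\alpha'),y(V^c,\alpha)\big),\qquad z(j,-1)=\big(y(V^c,\alpha'),y(V,\alpha)\big).\qquad\square$$

The second lemma lets us superimpose $s$ independent problems while losing only a factor of order $\sqrt s$ in the margin. It combines a representation of Kashin's type [17] with discrepancy rounding.

**Lemma 2.12.** *For each $\beta>0$ there is an integer $K_\beta$ with the following property. Let $s\ge1$, $t=K_\beta s$ and $\lambda=t/(2\sqrt s)$. There is a matrix $A\in\{\pm1\}^{s\times t}$ such that, for every $y\in[-1,1]^s$, some $\omega\in\{\pm1\}^t$ satisfies $\|A\omega-\lambda y\|_\infty\le\beta\lambda/4$.*

**Proof:** Take $K_\beta\ge100$, and choose the columns $A_1,\ldots,A_t$ independently and uniformly. Symmetrization and contraction [19] give
$$\mathbb E\sup_{\|u\|_2=1}\sum_{\tau=1}^t\big(\mathbb E|\langle u,A_\tau\rangle|-|\langle u,A_\tau\rangle|\big)\le2\,\mathbb E\Big\|\sum_\tau A_\tau\Big\|_2\le2\sqrt{st}\le\frac t5.$$
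Khintchine's inequality [26] gives $\mathbb E|\langle u,A_\tau\rangle|\ge\|u\|_2/\sqrt2$. So some $A$ satisfies
$$\|A^{\mathsf T}u\|_1\ge\frac t2\|u\|_2\ge\lambda\|u\|_1\qquad\text{for all }u.$$
Comparing support functions, we find that $A[-1,1]^t\supseteq\lambda[-1,1]^s$.

Choose an extreme point $w$ of $\{w\in[-1,1]^t:Aw=\lambda y\}$. At most $s$ of its coordinates differ from $\pm1$. By Spencer's theorem [24], every sign matrix with $s$ rows and at most $s$ columns has discrepancy at most $K\sqrt s$. Since linear discrepancy is at most twice hereditary discrepancy [20], we can round $w$ to a sign vector $\omega$ with $\|A(\omega-w)\|_\infty\le K\sqrt s$. This is at most $\beta\lambda/4=\beta K_\beta\sqrt s/8$ when $K_\beta$ is large enough. □

The third lemma accounts for the factor $L$ in $R$. Its proof uses rational functions on curves, as in the codes of Elkies [12]. The final counting step is in the spirit of the random construction of Eisenstat and Angluin [11].

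**Lemma 2.13.** *There are absolute constants $\beta\in(0,1]$ and $K$ such that the following holds for every integer $\ell\ge1$. There are positive integers $D\le K\ell$ and $b\le e^\ell$, and a set $\Omega_0\subseteq\{\pm1\}^D$ of size at least $\beta b\ell$, such that for every $T\subseteq\Omega_0$ some $w_1,\ldots,w_b\in[-1,1]^D$ satisfy*
$$\max_\mu\langle x,w_\mu\rangle=0\quad(x\in T),\qquad\max_\mu\langle x,w_\mu\rangle\le-\beta D\quad(x\in\Omega_0\setminus T).$$

**Proof:** Let $r=2^{50}$, let $q=r^2$, and let $G=r^i$ for some $i\ge1$. We use three published facts.

1. There is a function field with full constant field $\mathbb F_q$, genus $g\le G$, and at least $(r-1)G$ rational places [13].
2. Its number of places of degree $j$ differs from $q^j/j$ by less than $(2+7g)q^{j/2}/j$ [25, Corollary 5.2.10].
3. If a divisor $\Delta$ has degree at least $2g-1$, its Riemann–Roch space $\mathcal L(\Delta)$ has dimension $\deg\Delta+1-g$ [25].

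Fix a rational place $\mathfrak p_\infty$ and a set $\mathcal P$ of $rG/2$ other rational places.

*A word that agrees with many functions.* Consider the non-constant functions $\varphi$ that belong to $\mathcal L(\mathfrak q)$ for some place $\mathfrak q$ of degree $3G$. Such a function has a simple pole at $\mathfrak q$ and no other pole. There are at least $q^{3G}/(6G)$ choices of $\mathfrak q$, and at least $q^{2G}$ functions for each.

A uniformly random word $\zeta\in\mathbb F_q^{\mathcal P}$ agrees with a given $\varphi$ at exactly $9G$ places with probability at least
$$\binom{rG/2}{9G}q^{-9G}(1-1/q)^{rG/2}\ge(r/18)^{9G}q^{-9G}e^{-G}.$$
The expected number of such $\varphi$ is therefore at least
$$\frac1{6G}\Big(\frac r{18^9e}\Big)^G\ge e^{2G}.$$
Fix $\zeta$ and a family of $M\ge e^{2G}$ functions $\varphi$ whose agreement sets $\mathcal P_\varphi\subseteq\mathcal P$ have size $9G$.

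*Subspaces with a gap.* Let $\Delta=5G\,\mathfrak p_\infty$ and $\Gamma=\mathcal L(\Delta)^2$, so that $|\Gamma|\le q^{12G}$. For each $\varphi$ in the family, put
$$V_\varphi=\{(f_0,f_1)\in\Gamma:f_0=\varphi f_1\}.$$
If $\mathfrak q$ is the pole of $\varphi$, the admissible $f_1$ are exactly the members of $\mathcal L(\Delta-\mathfrak q)$. So all the $V_\varphi$ have the same size $S=q^{2G+1-g}\ge q^G$. Any two of them meet only in $0$.

For $f=(f_0,f_1)\in\Gamma$ and $\mathfrak p\in\mathcal P$, let $\chi_{\mathfrak p}(f)=f_0(\mathfrak p)-\zeta_{\mathfrak p}f_1(\mathfrak p)$. When $\mathfrak p\in\mathcal P_\varphi$, this is the value at $\mathfrak p$ of $f_0-\varphi f_1\in\mathcal L(\Delta+\mathfrak q)$. A non-zero member of that space has at most $8G$ zeros. Hence
$$|\{\mathfrak p\in\mathcal P_\varphi:\chi_{\mathfrak p}(f)\ne0\}|\ \begin{cases}=0&\text{if }f\in V_\varphi,\\ \ge G&\text{if }f\notin V_\varphi.\end{cases}\tag{5}$$

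*Unions of cosets.* Put $b_0=|\Gamma|/S\ge2$ and $b=10b_0$. Let $\mathcal U$ be the family of unions of at most $b$ cosets of the subspaces $V_\varphi$. We claim that $\mathcal U$ has VC-dimension at least $cGb$.

Draw $Gb_0$ independent uniform points of $\Gamma$. A given coset misses them all with probability $p=(1-1/b_0)^{Gb_0}\ge e^{-2G}$, so $Mp\ge1$. Two distinct cosets through a common point cover $2S-1$ elements. They both miss the sample with probability
$$\Big(1-\frac2{b_0}+\frac1{b_0S}\Big)^{Gb_0}\le p^2\Big(1+\frac4{b_0S}\Big)^{Gb_0}\le p^2e^{4G/S}\le2p^2.$$
Retain each coset that misses the sample, independently, with probability $1/(Mp)$. The number of retained cosets through a given point has mean $1$ and second moment at most $3$. It is therefore positive with probability at least $1/3$.

Thus the union of the retained cosets has expected density at least $1/3$, and so has density at least $1/6$ with probability at least $1/5$. The expected number of retained cosets is $b_0$, so there are more than $b$ with probability at most $1/10$. Consequently, with probability at least $1/10$, the sample misses a member of $\mathcal U$ of density at least $1/6$.

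The $\epsilon$-net theorem [9] states that, for a family of VC-dimension at most $v$, where $v\ge1$, a random sample of size at least $Kv$ meets all members of measure at least $1/6$ with probability greater than $9/10$. The claim follows. Let $\Gamma_0$ be a set of size at least $cGb$ that is shattered by $\mathcal U$.

*Passing to sign vectors.* Encode $f\in\Gamma$ by a vector $x(f)$ with $q+1$ coordinates for each $\mathfrak p\in\mathcal P$. The first $q$ are indexed by $\mathbb F_q$, and equal $1$ at $\chi_{\mathfrak p}(f)$ and $-1$ elsewhere. The last equals $1$. The total length is $D=(q+1)rG/2$.

Represent a coset $f'+V_\varphi$ by the following vector $w$. For each $\mathfrak p\in\mathcal P_\varphi$, it has $1/2$ at $\chi_{\mathfrak p}(f')$ and $-1/2$ in the last coordinate. All its other entries are zero. Then
$$\langle x(f),w\rangle=-|\{\mathfrak p\in\mathcal P_\varphi:\chi_{\mathfrak p}(f-f')\ne0\}|.$$
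By (5), this is $0$ on the coset and at most $-G$ off it. A list of fewer than $b$ vectors can be padded with the vector having $-1$ in every last coordinate and zeros elsewhere. We take $\Omega_0=\{x(f):f\in\Gamma_0\}$. These vectors are distinct because $\Gamma_0$ is shattered.

Finally, choose the largest $G=r^i$ with $10q^{12G}\le e^\ell$. Then $G$ and $D$ both have order $\ell$, and the lemma holds for a sufficiently small absolute $\beta$. If there is no such $G$, then $\ell$ is bounded, and we take $D=b=1$, $\Omega_0=\{1\}$ and $w_1\in\{0,-1\}$. □

We now combine the three lemmas.

**Lemma 2.14.** *There is an absolute constant $c_1>0$ with the following property. If $s,\ell,k$ are positive integers such that*
$$s\ell Q\le c_1\nu\qquad\text{and}\qquad\gamma\le\frac{c_1\nu}{Q^2\sqrt s},$$
*then, for some positive integer $b\le e^\ell$, the cube $[0,1]^\nu$ contains a $(b,\gamma)$-shattered set of size at least $c_1b\,s\ell kQ$.*

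**Proof:** Take $\beta,D,b,\Omega_0$ from Lemma 2.13, and $t,\lambda,A$ from Lemma 2.12. We use blocks of $2Q$ coordinates, indexed by $(i,\tau)\in[D]\times[t]$. The dimension is $\nu_0=2QDt\le Ks\ell Q$, which is at most $\nu$ if $c_1$ is small enough.

For $(x,\alpha,j)\in\Omega_0\times[s]\times[J]$, let $X(x,\alpha,j)$ be the point whose block $(i,\tau)$ is $z(j,x_iA_{\alpha\tau})$. Put $\rho(x,\alpha,j)=\sum_{i,\tau}\rho(j,x_iA_{\alpha\tau})$. There are at least $\beta b\,s\ell kQ/2$ such triples.

Suppose that a vector $w^{\alpha j}\in[-1,1]^D$ is prescribed for every $(\alpha,j)$. Applying Lemma 2.12 once for each $(i,j)$, we obtain signs $\omega^{i\tau}_j$ such that
$$\Big|\sum_\tau A_{\alpha\tau}\omega^{i\tau}_j-\lambda w^{\alpha j}_i\Big|\le\frac{\beta\lambda}4\qquad\text{for all }\alpha,i,j.$$
Let $y$ be the centre whose block $(i,\tau)$ is $p(\omega^{i\tau})$. By Lemma 2.11,
$$\Big|d\big(X(x,\alpha,j),y\big)-\rho(x,\alpha,j)+\frac\lambda{2Q}\langle x,w^{\alpha j}\rangle\Big|\le\gamma_0,\qquad\text{where }\gamma_0=\frac{\beta\lambda D}{8Q}.\tag{6}$$

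Given a set $T$ of triples, apply Lemma 2.13 to each slice $\{x:(x,\alpha,j)\in T\}$. This gives vectors $w^{\alpha j}_1,\ldots,w^{\alpha j}_b$. For each $\mu\in[b]$, build a centre from the vectors $w^{\alpha j}_\mu$ as above. By (6), the distance to the closest centre is within $\gamma_0$ of $\rho$ for triples in $T$. For all other triples it is at least $\rho+4\gamma_0-\gamma_0$. So the points are $(b,\gamma_0)$-shattered.

Repeating each coordinate $\lfloor\nu/\nu_0\rfloor$ times increases $\gamma_0$ to at least
$$\frac{\nu\gamma_0}{2\nu_0}=\frac{\beta\nu}{64Q^2\sqrt s}.$$
This is at least $\gamma$ when $c_1\le\beta/64$. □

**Proposition 2.15.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge20$, $\nu=\lfloor n/5\rfloor$, $\gamma\le c_0n$ and $m\ge1$. For some positive integer $b\le K\max\{1,m/\Phi\}$, the cube $[0,1]^\nu$ contains a $(b,\gamma)$-shattered set of size at least $cb\Phi$.*

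**Proof:** Suppose first that $R\ge n^8$. Let $Q=2^k$ be the largest power of $2$ not exceeding $R^{1/4}$. Then
$$\gamma\le n/\sqrt R\le R^{-3/8}\le1/(2Q).$$
Lemma 2.10 gives $b=Q$ and a set of size at least $cbnk\ge cb\Phi$. Moreover, $b\Phi\le R^{3/8}\ln(1+R)\le KR\le Km$.

Now suppose that $R<n^8$. If $n$ is below any fixed absolute constant, then $\Phi$ is bounded, and a single point with $b=1$ suffices. So we may assume that $n$ is large.

Put $\theta=\gamma/n$ and $c_2=c_1/10$. Let $Q=2^k$ be the largest power of $2$ not exceeding $2(1+R)^{1/32}$. Since $R<n^8$ and $R\le\theta^{-2}$,
$$k\ge c\ln(2+R),\qquad Q\le4n^{1/4},\qquad Q^4\le32\,\theta^{-1/4}.$$
Define
$$\ell=\min\Big\{\Big\lceil\frac L4\Big\rceil,\Big\lfloor\frac{c_2n}Q\Big\rfloor\Big\},\qquad s=\min\Big\{\Big\lfloor\frac{c_2^2}{\theta^2Q^4}\Big\rfloor,\Big\lfloor\frac{c_2n}{\ell Q}\Big\rfloor\Big\}.$$
Both are positive when $n$ is large and $c_0$ is small. As $\nu\ge n/10$, the hypotheses of Lemma 2.14 hold.

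We have $\ell\ge c\min\{L,n\}/Q$ and $\min\{L,n\}\ge\theta^2nR$. Therefore
$$s\ell Q\ge c\min\Big\{n,\frac\ell{\theta^2Q^3}\Big\}\ge cn\min\Big\{1,\frac R{Q^4}\Big\}\ge cn\min\{1,R\},$$
where the last step uses $Q^4\le16(1+R)^{1/8}$. The shattered set thus has size at least $cbn\min\{1,R\}\ln(2+R)\ge cb\Phi$.

It remains to bound $b$, which is at most $e^{1+L/4}$. If $\theta^2m\le1$, then $b\le K$. Otherwise, since $\Phi\le nR\le L/\theta^2$,
$$b\Phi\le Le^{1+L/4}/\theta^2\le Ke^L/\theta^2\le Km.\qquad\square$$

### 2.5. Proof of Theorem 2.3

Take $\nu$, $b$ and a shattered set $\Omega$ from Proposition 2.15, with associated function $\rho$. Choosing $T=\Omega$ in Definition 2.8 shows that $-\gamma\le\rho\le\nu+\gamma$.

We first make enough copies of $\Omega$ to use $B-1$ centres. A Manhattan ball of radius $4\gamma$ in $\mathbb R^\nu$ has volume $(8\gamma)^\nu/\nu!$. So, when $\gamma/n$ is small enough, a maximal $4\gamma$-separated subset of $[0,1]^\nu$ has size at least
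$$\Big(\frac\nu{8e\gamma}\Big)^\nu\ge\Big(\frac n\gamma\Big)^{n/20}\ge B.$$
Let $W$ consist of $\lceil(B-1)/b\rceil$ of its points. Put $\Omega'=\Omega\times W$, $\rho(x,w)=\rho(x)$ and $b'=b|W|$.

The set $\Omega'$ is $(b',\gamma)$-shattered. To see this, choose centres separately for each copy $\Omega\times\{w\}$, and append $w$ to them. A centre belonging to a different copy is at distance at least $\rho(x)-\gamma+4\gamma$ from $(x,w)$, so it disturbs neither condition in Definition 2.8. We also have
$$B-1\le b'\le B+b,\qquad|\Omega'|\ge cb'\Phi.$$

Next we realize $\rho$ by means of one further box. Let $n'=n-2\nu\ge3\nu$. Let $o\in[0,1]^n$ have $2\nu$ zeros followed by $n'$ ones. Extend each $x\in\Omega'$ to $\bar x=(x,\alpha,\ldots,\alpha)\in[0,1]^n$, where $\alpha$ is chosen so that
$$\|x\|_1+n'(1-2\alpha)=\rho(x)+3\gamma/2.$$
There is such an $\alpha\in[0,1]$, because $\|x\|_1$ and $\rho(x)+3\gamma/2$ both lie in $[0,3\nu]$. For every $y\in[0,1]^{2\nu}$ we then have
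$$d\big(\bar x,(y,0)\big)-d(\bar x,o)=d(x,y)-\rho(x)-3\gamma/2.\tag{7}$$

Let $p=\min\{1,|\Omega'|/(8m)\}$. Define $P$ by placing mass $1-p$ at $(o,1)$ and spreading mass $p$ uniformly over the examples $(\bar x,1)$. Let $T$ be the set of $x\in\Omega'$ for which $\bar x$ does not occur in the sample. By Markov's inequality, $|T|\ge|\Omega'|/2$ with probability at least $3/4$. Suppose that this is so.

Take a set $Y$ of at most $b'$ centres for $T$, and assign each member of $T$ to a closest centre. Keep the $B-1$ centres that receive the most points; if there are fewer than $B-1$ centres, keep them all and repeat one. The kept centres receive a proportion at least $(B-1)/b'$ of $T$. Define $h\in H_B$ by letting $S_1=\{o\}$, and letting $S_2$ consist of the points $(y,0)$ with $y$ kept.

By (7), $d(\bar x,S_2)-d(\bar x,S_1)\ge3\gamma/2$ whenever $x\notin T$. Also, $d(o,S_2)\ge n'>\gamma$. So $h$ achieves margin $\gamma$ on the sample. On the other hand, the same difference is at most $-\gamma/2$ whenever $x$ is assigned to a kept centre. Hence
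$$\mathrm{er}_P(h)\ge\frac{p(B-1)}{2b'}\ge c\min\Big\{1,\frac Bb,\frac{B\Phi}m\Big\}\ge c\min\Big\{1,\frac{B\Phi}m\Big\},\tag{8}$$
where the last step uses $b\le K\max\{1,m/\Phi\}$. This holds with probability at least $3/4>\delta$.

The confidence term comes from the usual two-point example. Let $p=\min\{1/2,\ln(1/\delta)/(4m)\}$. Place mass $1-p$ at $(\mathbf 0,1)$ and mass $p$ at $(\mathbf 1,1)$, where $\mathbf 0$ and $\mathbf 1$ are opposite corners of the cube. The second example is absent from the sample with probability $(1-p)^m\ge e^{-2pm}\ge\sqrt\delta>\delta$. In that event, the classifier with $S_1=\{\mathbf 0\}$ and $S_2=\{\mathbf 1\}$ achieves margin $\gamma$ and has error
$$p\ge c\min\{1,\ln(2/\delta)/m\}.\tag{9}$$
Theorem 2.3 follows on choosing whichever of the two distributions gives the larger of (8) and (9).

## 3. Conclusions

We have determined, to within an absolute constant, the best error guarantee that holds for all nearest-box classifiers achieving a given margin on the sample. Each box costs $\Phi$, and the number of categories plays no part. The lower bound uses only two categories and single-point boxes, so the same rate is optimal for Manhattan nearest-prototype classifiers. We have not tried to optimize the constants, and the one in Theorem 2.3 is very small.

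Theorem 2.3 concerns guarantees that, like (1), apply to every classifier achieving the margin. A particular learning algorithm might do better. It also remains to find the optimal order when the margin error is positive, and when $B$ is so large that it approaches the covering number of the cube.

## References

[1] N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. In *Proceedings of FOCS*, 2017.

[2] M. Anthony. Counting and covering in nearest-neighbour representations of Boolean functions. arXiv:2609.23094, 2026.

[3] M. Anthony and J. Ratsaby. Analysis of a multi-category classifier. *Discrete Applied Mathematics*, 160, 2012.

[4] M. Anthony and J. Ratsaby. A hybrid classifier based on boxes and nearest neighbors. *Discrete Applied Mathematics*, 172:1–11, 2014.

[5] M. Anthony and J. Ratsaby. Large width nearest prototype classification on general distance spaces. *Theoretical Computer Science*, 738, 2018.

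[6] M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 47:207–217, 1993.

[7] I. Attias and A. Kontorovich. Fat-shattering dimension of $k$-fold aggregations. *Journal of Machine Learning Research*, 25, 2024.

[8] G. Bhusal, D. Do, E. Merkurjev, K. Miller, and S. Wojtowytsch. VC-dimension of distance-ball classifiers in geometric machine learning. arXiv:2611.13337, 2026.

[9] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36:929–965, 1989.

[10] M. Csikós, N. H. Mustafa, and A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. *Journal of Machine Learning Research*, 20, 2019.

[11] D. Eisenstat and D. Angluin. The VC dimension of $k$-fold union. *Information Processing Letters*, 101:181–184, 2007.

[12] N. D. Elkies. Excellent codes from modular curves. In *Proceedings of STOC*, 2001.

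[13] A. Garcia and H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. *Journal of Number Theory*, 61:248–273, 1996.

[14] A. Gionis, P. Indyk, and R. Motwani. Similarity search in high dimensions via hashing. In *Proceedings of VLDB*, 1999.

[15] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

[16] A. Grønlund, L. Kamma, and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. In *Proceedings of ICML*, 2020.

[17] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 41:334–351, 1977.

[18] K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

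[19] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[20] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7:151–160, 1986.

[21] D. McAllester. Simplified PAC-Bayesian margin bounds. In *Proceedings of COLT*, 2003.

[22] J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. *Journal of the American Mathematical Society*, 26:645–658, 2013.

[23] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26:1651–1686, 1998.

[24] J. Spencer. Six standard deviations suffice. *Transactions of the American Mathematical Society*, 289:679–706, 1985.

[25] H. Stichtenoth. *Algebraic Function Fields and Codes*, second edition. Springer, 2009.

[26] S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58:197–208, 1976.
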